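# How Many Filters Can Be Tried? Sharp Search Limits for Online Inference with Nonsmooth Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak-Ruppert averages computed with different fixed score filters, such as different momentum values, share one influence function. We ask how many filters can be tried on the same data before this guarantee fails. We consider stepsizes $t^{-\alpha}$ with $1/2<\alpha<1$ and compact families of stable filters with symmetric positive definite gains. The scores are bounded, have a regular monotone mean, and oscillate by $O(r^H)$ in $L^2$ on balls of radius $r$. If $H>1/(1+2\alpha)$, the expansion holds uniformly over the whole family. This covers quantile regression with bounded regressors and a regular conditional density. If $H<1/(1+2\alpha)$, it holds uniformly over any $\exp(n^\kappa)$ prespecified filters when
$$\kappa<\kappa_\star=\max\Big\{\frac{\alpha H}{1-H},\ \frac{(2\alpha-1)H}{1-2H}\Big\}.$$
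The exponent is sharp: in a scalar example, for every $\kappa>\kappa_\star$, searching a momentum grid of that size drives Wald coverage to zero. Under quadratic-mean continuity alone, any growing number of candidates can fail.

## 1 Introduction

Anonymous (2027), called the source below, proves that a fixed stable filter leaves the influence function of a Polyak-Ruppert average unchanged, even for discontinuous scores. Any fixed finite set of filters therefore gives first-order equivalent estimators. An analyst may run all of them and report one without invalidating its confidence interval. We ask how far this protection extends when the search grows with the sample size $n$.

The question does not reduce to the small number of tuning parameters. With a rough score, two almost identical momentum values can give trajectories that separate and then receive different noise. One scalar parameter can thus index a very large set of outcomes.

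First, for bounded scores with a regular monotone mean and oscillation exponent $H$, we prove uniform expansions over compact families of stable filters with symmetric positive definite gains. The whole family may be searched when $H>1/(1+2\alpha)$. Otherwise, $\exp(n^\kappa)$ prespecified candidates may be searched for any $\kappa<\kappa_\star$. No trajectory condition is assumed.

Second, we construct scores for which both thresholds are attained. The candidates are ordinary momentum filters with identical gain.

Third, we show that under the source's own assumptions, its equivalence result cannot be extended to any growing number of filters.

### 1.1 Related work

The expansion for one run is due to Polyak & Juditsky (1992), with momentum versions in Tang et al. (2024) and the source. Suvorikova et al. (2026) give finite-budget calibration for momentum parameters fixed in advance. Belomestny et al. (2026) give lower bounds on Gaussian approximation for a single run. An & Huo (2026) allow preconditioners that adapt during a run, whereas our selection may use the completed runs.

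The closest uniform result we know is that of Chen et al. (2025). It is uniform over quantile levels and relies on monotonicity of a smoothed recursion in the level. Our goal is validity after arbitrary selection, as in Berk et al. (2013). Gupta & Roughgarden (2017) study a different problem, learning a stepsize from a sample of optimization instances. We know of no earlier determination of the search size that averaged stochastic approximation tolerates.

Several ingredients are borrowed. The oscillation condition is that of Chen et al. (2003) for batch estimators. The upper bound combines the adaptive truncation of Ossiander (1987) with dyadic comparisons in the spirit of Davie (2007). The lower bound draws on particle separation in rough random fields (Le Jan & Raimond, 2002) and on extremes of many walkers in one environment (Barraquand & Corwin, 2017). Kong & Tao (2020) study chaos in gradient descent on multiscale objectives.

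Sections 2 and 3 give the setting and results. The appendix contains the proofs.

## 2 Methodology

Let $Z_1,Z_2,\dots$ be i.i.d. and let $G(\theta,z)\in\mathbb R^d$ be a score with mean $g(\theta)$. Suppose $g(\theta_\star)=0$, and let $\mathrm A$ be the Jacobian of $g$ at $\theta_\star$. Write
$$G_t(x)=G(x,Z_t),\quad \xi_t(x)=G_t(x)-g(x),\quad \xi_t^\star=\xi_t(\theta_\star),\quad \Sigma=\mathrm A^{-1}\mathrm{Var}(\xi_1^\star)\mathrm A^{-\mathsf T}.$$

**Filtered runs.** A filter $\lambda=(\mathrm B,\mathrm C,\mathrm P)$ of fixed dimensions generates the run
$$v_t=\mathrm Bv_{t-1}+\mathrm CG_t(\theta_{t-1}),\qquad \theta_t=\theta_{t-1}-\eta_t\mathrm Pv_t,\qquad \eta_t=t^{-\alpha},$$
from $v_0=0$ and a deterministic $\theta_0$. Throughout, $1/2<\alpha<1$, and any stepsize multiplier is part of $\mathrm P$. The gain is $\mathrm K=\mathrm P(\mathrm I-\mathrm B)^{-1}\mathrm C$. Scalar normalized momentum is the filter $(\beta,1-\beta,1)$, which has gain one. Put $e_t=\theta_t-\theta_\star$ and $\bar\theta_n=n^{-1}\sum_{t\le n}\theta_t$. All runs use the same observations.

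**Safe searches.** Define
$$\mathcal R_n(\lambda)=n^{-1/2}\max_{k\le n}\Big\|\sum_{t\le k}\{e_t(\lambda)+\mathrm A^{-1}\xi_t^\star\}\Big\|.$$
A deterministic sequence of filter sets $\mathcal L_n$ is *safe* if $\sup_{\lambda\in\mathcal L_n}\mathcal R_n(\lambda)\to0$ in outer probability.

For a safe sequence and any data-dependent $\hat\lambda\in\mathcal L_n$, Donsker's theorem gives the selected partial-sum path its usual Brownian limit. For contrasts with positive variance, the self-normalized interval of Lee et al. (2022) then has nominal limiting coverage. So does the Wald interval with any consistent estimate of $\Sigma$, such as one from a prespecified run.

## 3 Theoretical results

### 3.1 Searches that preserve inference

**Assumption 3.1.** *The family $\mathcal L$ is compact. For every $\lambda\in\mathcal L$, the spectral radius of $\mathrm B$ is less than one and $\mathrm K$ is symmetric positive definite.*

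**Assumption 3.2.** *The score $G$ is bounded. The mean $g$ is Lipschitz and monotone, has a Lipschitz derivative near $\theta_\star$, and $\mathrm A+\mathrm A^{\mathsf T}\succ0$. The oscillation*
$$O(\theta,r,z)=\sup\{\|G(x,z)-G(x',z)\|:\ \|x-\theta\|\le r,\ \|x'-\theta\|\le r\}$$
*is measurable. For some $H\in(0,1/2]$, it satisfies $\mathbb E\,O(\theta,r,Z_1)^2\le Cr^{2H}$ for all $\theta$ and $r>0$.*

For $H<1/2$, let $\kappa_\star$ be as in the abstract. Its first term is the maximum when $H\le1-\alpha$, and its second term is the maximum otherwise.

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) If $H>1/(1+2\alpha)$, then $\mathcal L_n=\mathcal L$ is safe.*

*(ii) If $H\le1/(1+2\alpha)$ and $0<\kappa<\kappa_\star$, then every deterministic sequence $\mathcal L_n\subset\mathcal L$ with $|\mathcal L_n|\le\exp(n^\kappa)$ is safe.*

**Corollary 3.4.** *Let $G(\theta;X,Y)=X\{\mathbf 1(Y\le X^{\mathsf T}\theta)-\tau\}$, with $X$ bounded. Suppose the conditional density $f(y\mid X)$ is bounded and Lipschitz in $y$, uniformly in $X$. Suppose $g(\theta_\star)=0$ and $\mathbb E\{f(X^{\mathsf T}\theta_\star\mid X)XX^{\mathsf T}\}\succ0$. Then every family satisfying Assumption 3.1 is safe.*

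Indeed, $g$ has the positive semidefinite, bounded and Lipschitz derivative $\mathbb E\{f(X^{\mathsf T}\theta\mid X)XX^{\mathsf T}\}$. The oscillation is at most $\|X\|\mathbf 1\{|Y-X^{\mathsf T}\theta|\le r\|X\|\}$, so $H=1/2>1/(1+2\alpha)$.

### 3.2 Searches that destroy coverage

**Theorem 3.5.** *Let $0<H<1/(1+2\alpha)$. There is a scalar score satisfying Assumption 3.2, with $\theta_\star=0$, $\Sigma>0$ and $g(\theta)=\theta$ near zero, that has the following property. Fix $\kappa>\kappa_\star$, let $M=\lfloor\exp(n^\kappa)\rfloor$, and run normalized momentum from $\theta_0=0$ with $\beta_j=j/(2M)$, $0\le j<M$. Then, for some $c>0$,*
$$\mathbb P\Big\{\max_{j<M}\sqrt n\,\bar\theta_n(\beta_j)\ge n^c\Big\}\to1 .$$
*The sample scores can be taken uniformly $H$-Hölder in $\theta$.*

If the largest estimate is reported, every interval of length $O_p(n^{-1/2})$ centered at it has limiting coverage zero. In particular, the family $\beta\in[0,1/2]$ is not safe. For example, $\alpha=0.6$ and $H=1/4$ give $\kappa_\star=1/5$.

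The following calculation explains the exponent. Two runs that start together separate within $T$ steps to distance
$$r=\{\eta^2\min(T,1/\eta)\}^{1/(2-2H)},\qquad \eta=n^{-\alpha}.$$
A search over $2^J$ candidates can make one binary choice every $T=n/J$ steps. Each choice adds about $\sqrt T r^H$ to the sum of the iterates, for a total of $\sqrt J r^H$ standard errors. This equals one at $J=n^{\kappa_\star}$. The two terms of $\kappa_\star$ correspond to $T\ge1/\eta$ and $T\le1/\eta$. The restriction $T\ge1$ produces the threshold $H=1/(1+2\alpha)$.

The source assumes only quadratic-mean continuity at the target, with no rate. That assumption protects no growing search.

**Proposition 3.6.** *Let $\beta_1,\beta_2,\dots\in[0,1)$ be distinct, let $M_n\to\infty$, and take $\theta_0=1$. There is a scalar score with $g(\theta)=\theta$ that satisfies Assumptions 3.1 to 3.3 of the source for every normalized momentum, but for which $\max_{j\le M_n}\sqrt n\,\bar\theta_n(\beta_j)\to\infty$ in probability along a subsequence.*

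## 4 Concluding remarks

Whether a filter may be selected on the data depends on the oscillation of the sample score, which the fixed-filter limit does not reveal. Quantile regression under the conditions of Corollary 3.4 tolerates a search over an entire compact family. Rougher scores tolerate $\exp(n^\kappa)$ candidates up to the sharp exponent $\kappa_\star$.

The lower bounds are worst-case statements in exact arithmetic. We have not settled the case $\kappa=\kappa_\star$, searches over a continuum at $H=1/(1+2\alpha)$, or upper bounds for unbounded scores.

## References

S. An and X. Huo. When does dynamic preconditioning preserve the Polyak-Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026.

Anonymous. Online inference with momentum and nonsmooth scores. Submitted to ICLR, 2027.

G. Barraquand and I. Corwin. Random-walk in Beta-distributed random environment. *Probab. Theory Related Fields*, 167, 2017.

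D. Belomestny, A. Naumov, and S. Samsonov. Lower bounds on inference complexity for Polyak-Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.

R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao. Valid post-selection inference. *Ann. Statist.*, 41, 2013.

L. Chen, G. Keilbar, and W. B. Wu. Online simultaneous inference for quantiles via smoothed stochastic gradient descent. arXiv:2505.13299, 2025.

X. Chen, O. Linton, and I. Van Keilegom. Estimation of semiparametric models when the criterion function is not smooth. *Econometrica*, 71, 2003.

A. M. Davie. Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, 2007.

R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 46, 2017.

L. Kong and M. Tao. Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function. arXiv:2002.06189, 2020.

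Y. Le Jan and O. Raimond. Integration of Brownian vector fields. *Ann. Probab.*, 30, 2002.

S. Lee, Y. Liao, M. H. Seo, and Y. Shin. Fast and robust online inference with stochastic gradient descent via random scaling. *AAAI*, 2022.

M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 15, 1987.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

A. Suvorikova, D. Dvinskikh, Y. Dorn, and A. Gasnikov. When momentum helps Polyak-Ruppert averaging. arXiv:2610.27990, 2026.

K. Tang, W. Liu, Y. Zhang, and X. Chen. Acceleration of stochastic gradient descent with momentum by averaging: Finite-sample rates and asymptotic normality. arXiv:2305.17665, 2024.

## A Theoretical supplement

Put $L=\log n$ and $\gamma=\alpha H/(1-H)$, and take $n$ large. Unless stated otherwise, the constants $C,c>0$ do not depend on $n$ or on the filter. We write $\mathbb E_{t-1}$ for conditional expectation given the past.

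### A.1 Preliminary lemmas

Assumptions 3.1 and 3.2 hold in Sections A.1 to A.3. Compactness gives $\|\mathrm B^j\|\le C\varrho^j$ for some $\varrho<1$, and hence $\|v_t\|\le C$. The norms $|y|=(y^{\mathsf T}\mathrm K^{-1}y)^{1/2}$ are uniformly equivalent to $\|y\|$.

Let $\mathrm D=\mathrm{PB}(\mathrm I-\mathrm B)^{-1}$ and $u_t=e_t-\eta_t\mathrm Dv_t$. Direct substitution gives the source's identity
$$u_t=u_{t-1}-\eta_t\mathrm KG_t(\theta_{t-1})+(\eta_{t-1}-\eta_t)\mathrm Dv_{t-1}.\tag{1}$$
Local strong monotonicity, extended along rays by global monotonicity, gives $\rho_0>0$ such that
$$\langle y,g(x+y)-g(x)\rangle\ge c\|y\|(1\wedge\|y\|)\qquad\text{when }\|x-\theta_\star\|\le\rho_0.\tag{2}$$

Let $N_0\in[L^{10},2L^{10})$ be a power of two. The *epochs* are the intervals $(N,2N]$ with $N=2^iN_0<n$. In an epoch, put $\eta=\eta_N$ and let $T$ be the largest power of two with $\eta T\le L^{-2}$. Then $T\ge L^3/2$. Divide the epoch into *windows* of length $T$. For an integer interval $I$, write
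$$\|X\|_I=\max_{t\in I}\Big\|\sum_{j\in I,\,j\le t}X_j\Big\|.$$

Set $\varepsilon=n^{-2}$. Fix $\varepsilon$-nets, of size polynomial in $n$, in $\mathcal L$ and in the state set $\{\|\theta\|\le Cn,\ \|v\|\le C\}$. Each union bound below has failure probability $O(n^{-2})$, and only $O(L^2)$ are used. "With high probability" refers to their common good event.

**Lemma A.1.** *Let $X_j$ be real and adapted, with $|X_j|\le a$ for a deterministic $a$. With probability at least $1-e^{-x}$, for all $k$,*
$$\sum_{j\le k}X_j\le\sum_{j\le k}\big(\mathbb E_{j-1}X_j+a^{-1}\mathbb E_{j-1}X_j^2\big)+ax .$$

*Proof.* Use $e^z\le1+z+z^2$ for $|z|\le1$ and the maximal inequality for the resulting exponential supermartingale. ∎

**Lemma A.2.** *(a) Let $I$ be a subinterval of a window. Consider two runs whose filters and states at the start of $I$ are within $\varepsilon$, and whose computed scores are $G_j$ and $G'_j$. On $I$, their parameters differ by at most $C(\eta\|G-G'\|_I+\varepsilon)$.*

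*(b) Let $W=(s,s+T]$ be a window and $\theta_t$ a run of $\lambda$. Either let $x_t\equiv\theta_\star$ and $\Delta_j=\xi_j(\theta_{j-1})$, or let $x_t$ be a run of a filter within $\varepsilon$ of $\lambda$, staying within $\rho_0$ of $\theta_\star$, and $\Delta_j=\xi_j(\theta_{j-1})-\xi_j(x_{j-1})$. Put $y_t=\theta_t-x_t$ and $E_W=\|\Delta\|_W$. Then*
$$\max_{t\in W}|y_t|\le|y_s|+C\eta(E_W+1),\qquad |y_{s+T}|\le|y_s|-c\eta T(1\wedge|y_s|)+C\eta(E_W+1).$$

*Proof.* (a) With the input scores held fixed, changing the filter and initial state by $\varepsilon$ changes $v_t$ by $O(\varepsilon)$. It changes $\theta_t$ by $O(\varepsilon)$ because $\eta T\le1$. With the filter and initial state held fixed, partial sums of the differences in $v_t$ are convolutions of $(\mathrm B^j\mathrm C)_j$ with partial sums of $G-G'$. They are thus at most $C\|G-G'\|_I$. Abel summation with the monotone weights $\eta_t$ finishes the proof.

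(b) Define $z_s=y_s$ and $z_t=z_{t-1}-\eta_t\mathrm K\{g(\theta_{t-1})-g(x_{t-1})\}$. Summing (1) and using Abel summation gives $\|z_t-y_t\|\le C\eta(E_W+1)$. We may therefore replace $g(\theta_{t-1})$ by $g(x_{t-1}+z_{t-1})$ at a cost of $C\eta^2(E_W+1)$ per step. Expanding $|\cdot|^2$ and using (2), with $g$ bounded and Lipschitz, gives
$$|z_t|\le|z_{t-1}|-c\eta(1\wedge|z_{t-1}|)+C\eta^2(E_W+1).$$
The map $r\mapsto r-c\eta(1\wedge r)$ is nondecreasing and 1-Lipschitz. Iterating it at most $T$ times proves both claims. ∎

**Lemma A.3.** *There is an epoch boundary $N_1\le CL^{10}$ such that, with high probability, $\sup_{\lambda\in\mathcal L}\|e_t\|\le CL^{-2H}$ from time $N_1$ to the end of the last epoch.*

*Proof.* During a window $W$, every run stays within $CL^{-2}$ of a net point $\theta^\circ$. Hence
$$\|\xi_j(\theta_{j-1})-\xi_j(\theta^\circ)\|\le O(\theta^\circ,CL^{-2},Z_j)+CL^{-2},$$
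and the right side has mean $O(L^{-2H})$ for fixed $\theta^\circ$. Hoeffding's inequality and a union bound over net points and time intervals give
$$\|\xi_j(\theta_{j-1})\|_W\le C(TL^{-2H}+\sqrt{TL})\le CTL^{-2H}.$$
Apply Lemma A.2(b) with $x_t\equiv\theta_\star$. Initially $|e_{N_0}|\le CN_0^{1-\alpha}$, and the values of $\eta T$ over an epoch sum to $N^{1-\alpha}$. After a bounded number of epochs the error is at most one. After one more it is $O(L^{-2H})$, and it remains so. ∎

Times before $N_1$ contribute $O(L^{20})$ to $\sqrt n\,\mathcal R_n$. Define
$$\mathcal M(\lambda)=\|\xi_t(\theta_{t-1})-\xi_t^\star\|_{(N_1,n]}.$$

**Lemma A.4.** *Let $\mathcal L'\subset\mathcal L$ be deterministic, with $\log|\mathcal L'|\le b$ and $L^{10}\le b\le n^{1-\alpha}$. With high probability, every $\lambda\in\mathcal L'$ satisfies $\sum_{t=N_1}^n\|e_t\|^2\le Cn^{1-\alpha}$ and*
$$\sqrt n\,\mathcal R_n(\lambda)\le C\{\sqrt{bn^\alpha}+n^{1-\alpha}+\mathcal M(\lambda)\}.\tag{3}$$

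*Proof.* Put $V_t=|u_t|^2/\eta_t$. By (1), (2) and Lemma A.3, for $t>N_1$,
$$V_t\le V_{t-1}-2c\|u_{t-1}\|^2-2\langle u_{t-1},\xi_t(\theta_{t-1})\rangle+C\eta_t .$$
Here the change in $1/\eta_t$, which is $O(t^{\alpha-1})$, has been absorbed into the negative term. Apply Lemma A.1 to the martingale term multiplied by $\mathbf 1\{\|e_{t-1}\|\le1\}$, with $a$ a large constant. A union bound gives, for all $N_1\le s<k\le n$,
$$V_k+c\sum_{t=s+1}^k\|u_{t-1}\|^2\le V_s+C\sum_{t=s+1}^k\eta_t+Cb .$$
Taking $s=N_1$, where $V_s\le Cb$, proves the first claim. Next take $s$ to be the last time in $[N_1,k]$ with $c\|u_s\|^2\le C\eta_{s+1}$, or $N_1$ if there is none. This gives $V_k\le Cb$.

Finally, (1) implies
$$\mathrm Ae_{t-1}+\xi_t(\theta_{t-1})=\mathrm K^{-1}(u_{t-1}-u_t)/\eta_t+O(\|e_{t-1}\|^2+1/t).$$
By Abel summation and $\|u_t\|^2\le Cb\eta_t$, the partial sums of the first term on the right are $O(\sqrt{bn^\alpha})$. This proves (3). ∎

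### A.2 Comparison with a net of filters

For $\lambda\in\mathcal L$, let $x_t$ be the run from time zero of the nearest net filter. Put
$$y_t=\theta_t-x_t,\qquad E_W=\|\xi_j(\theta_{j-1})-\xi_j(x_{j-1})\|_W .$$

**Lemma A.5.** *Fix an epoch and a power of two $T_0\le T$. Define $\delta$ by $\delta^{2-2H}=\eta^{2H}T_0^{2H-1}$. Let $\mathcal L'\subset\mathcal L$ be deterministic with $\log|\mathcal L'|\le N/T_0$. If $T_0=1$, we may instead take $\mathcal L'=\mathcal L$. With high probability, for all $\lambda\in\mathcal L'$,*
$$\sum_WE_W\le CL^6N\delta+CL^{-2}\sum_{j=N+1}^{2N}\|y_{j-1}\|,$$
*where the first sum is over the windows of the epoch.*

*Proof.* Since $T_0\le1/\eta$, we have $\delta^{2-2H}\ge\eta$. Hence $\delta\ge\eta$ and $\varepsilon\le\eta\delta$. Write $T_0=2^{k_0}$, $T=2^m$, $\sigma=L^4\delta$ and $a_k=\sigma2^k$. Note that $a_m\ge L^2/2$.

*Step 1: restarted runs.* For $k_0\le k\le m$, let $\mathcal D_k$ partition the epoch into blocks of length $2^k$. At the start of $I\in\mathcal D_k$, round the filter and current state to the nets, and run the rounded recursion on $I$. Let $q_j^k$ be the point at which this run evaluates $G_j$, and let $q_j=\theta_{j-1}$. Define
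$$F(I)=\|G_j(q_j)-G_j(q_j^k)\|_I,\qquad F_\star=\max_k\sum_{I\in\mathcal D_k}F(I).$$
Let $R(I)$ be the least integer power of two exceeding $C\{\eta\max_{I'\subseteq I}F(I')+\varepsilon\}$, where $I'$ ranges over blocks of all levels. Choose $C$ large. By Lemma A.2(a), for $j\in I$, the ball $B_j^k$ of radius $R(I)$ about $q_j^k$ contains $q_j$ and every $q_j^l$ with $l\le k$.

Put $\omega=1+F_\star/(N\delta)$. Summing over sub-blocks and then using Jensen's inequality gives
$$\bar R:=\max_k\sum_{I\in\mathcal D_k}R(I)\le CL\eta N\delta\,\omega,$$
$$Q:=\max_k\sum_{I\in\mathcal D_k}R(I)^{2H}\le(N/T_0)^{1-2H}\bar R^{2H}\le CLN\delta^2\omega.\tag{4}$$

A *level-$k$ label* lists the rounded data and radii of all blocks of level at least $k$. There are at most $\exp(CLN/2^k)$ such labels. For a fixed label, the listed runs and balls are predictable. The oscillation $O_j^k$ of $G_j$ on $B_j^k$ then satisfies $\mathbb E_{j-1}(O_j^k)^2\le CR(I)^{2H}$. We prove each probability bound for fixed labels, take a union bound, and then substitute the actual label.

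*Step 2: truncation.* Set $q_j^{k_0-1}=q_j$. For $k_0-1\le l<m$, define
$$U_j^l=\{G_j(q_j^l)-G_j(q_j^{l+1})\}\,\mathbf 1\{O_j^i\le a_i\text{ for all }i>l\}.$$
Set $U_j^l=0$ unless both points lie in $B_j^i$ for every $i>l$. This extra condition is predictable for a fixed label, and it holds for the actual label.

Let $\tau$ be the largest level with $O_j^\tau>a_\tau$, if there is one. Boundedness of $G$ gives $\tau<m$. The difference
$$G_j(q_j)-G_j(q_j^k)-\sum_{l<k}U_j^l$$
vanishes if there is no such level. Otherwise it equals $G_j(q_j)-G_j(q_j^{k\wedge\tau})$. Both points lie in $B_j^{\tau+1}$, so its norm is at most $a_{\tau+1}=2a_\tau$. Therefore
$$F_\star\le2\sum_{l=k_0}^{m-1}a_l\sum_j\mathbf 1\{O_j^l>a_l\}+\sum_{l=k_0-1}^{m-1}\ \sum_{I\in\mathcal D_{l\vee k_0}}\|U^l\|_I.\tag{5}$$

*Step 3: union bounds.* Markov's inequality and Lemma A.1 with $a=1$ give
$$a_l\sum_j\mathbf 1\{O_j^l>a_l\}\le Ca_l(2^lQ/a_l^2+LN/2^l)=C(Q/\sigma+L\sigma N).$$
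For the second sum in (5), we have $\|U_j^l\|\le a_{l+1}$ and $\sum_j\mathbb E_{j-1}\|U_j^l\|^2\le C2^{l+1}Q$. Also,
$$\|\mathbb E_{j-1}U_j^l\|\le CR(I)+\sum_{i>l}\mathbb E_{j-1}\big[O_j^i\mathbf 1\{O_j^i>a_i\}\big],$$
where $j\in I\in\mathcal D_{l+1}$. These bounds sum over $j$ to at most $C(2^l\bar R+LQ/\sigma)$.

Add to the label an endpoint, a coordinate and a sign for each block. Up to a factor $\sqrt d$, the sum of block maxima becomes a scalar sum to which Lemma A.1 applies. When $l=k_0-1$ and $T_0>1$, use the level-$k_0$ label together with $\lambda\in\mathcal L'$, which makes $q_j$ predictable. In each case there are at most $\exp(CLN/2^l)$ labels. Taking $a=a_{l+1}$ gives
$$\sum_I\|U^l\|_I\le C(2^l\bar R+LQ/\sigma+L\sigma N).$$
When $l=-1$ and $T_0=1$, this follows instead from $\|U_j^{-1}\|\le\sigma$, for every $\lambda\in\mathcal L$.

Sum over the $O(L)$ levels and use (4):
$$F_\star\le C(T\bar R+L^2Q/\sigma+L^2\sigma N)\le CN\delta(\omega/L+L^6).$$
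Thus $\omega\le CL^6$.

*Step 4: the reference run.* Since $g$ is Lipschitz,
$$\sum_W\|\xi_j(q_j)-\xi_j(q_j^m)\|_W\le F_\star+CT\bar R\le CL^6N\delta .$$
For a fixed level-$m$ label and net filter, $\xi_j(q_j^m)-\xi_j(x_{j-1})$ is a bounded martingale difference. Apply Lemma A.1 as in Step 3, with $a=a_m$:
$$\sum_W\|\xi_j(q_j^m)-\xi_j(x_{j-1})\|_W\le C\Big(L\sigma N+Q/\sigma+a_m^{-1}\sum_j\|y_{j-1}\|^{2H}\Big).$$
Finally, $\|y\|^{2H}\le\delta^{2H-1}(\delta+\|y\|)$ and $\delta^{2H-1}/a_m\le(L^4\eta T)^{-1}\le2L^{-2}$. The lemma follows. ∎

### A.3 Proof of Theorem 3.3

*Step 1: net filters.* Apply Lemma A.4 to the net, with $b=L^{10}$. Jensen's inequality gives $\sum_{t=N_1}^n\|e_t\|^{2H}\le Cn^{1-\alpha H}$. Lemma A.1 with $a=n^{(1-\alpha H)/2}$ then gives $\mathcal M\le CLn^{(1-\alpha H)/2}$ on the net. By (3), the net is safe.

*Step 2: distance from the net.* Let $\mathcal Y$ be the sum of $\|y_{j-1}\|$ over all epochs after $N_1$. Lemma A.3 permits the use of Lemma A.2(b), with $1\wedge|y_s|\ge c|y_s|$. Since $\eta_s/\eta_{s+T}\le1+T/N=1+o(\eta T)$,
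$$|y_{s+T}|/\eta_{s+T}\le|y_s|/\eta_s-cT|y_s|+C(E_W+1).$$
Telescoping and using the first bound of Lemma A.2(b) gives $\mathcal Y\le CL^{10}+C\sum_W(E_W+1)$. Now insert Lemma A.5, use $N/T\le2L^2N\delta$, and absorb the term $CL^{-2}\mathcal Y$. With $\chi=(1-2H)/(2-2H)$, we obtain
$$\mathcal Y\le CL^{10}+CL^6\sum_NN^{1-\gamma}T_0^{-\chi},\tag{6}$$
where $T_0$ may depend on the epoch. By Step 1, safety follows whenever $\mathcal Y=o(\sqrt n)$ uniformly.

*Step 3: the whole family.* Take $T_0=1$ in every epoch. Then $\mathcal Y\le CL^{10}n^{1-\gamma}$ uniformly over $\mathcal L$. The condition $H>1/(1+2\alpha)$ is equivalent to $\gamma>1/2$. This proves (i).

*Step 4: finite searches.* Let $T_0$ be the largest power of two not exceeding $T\wedge(1\vee Nn^{-\kappa})$. Lemma A.5 applies to $\mathcal L_n$, and
$$T_0^{-\chi}\le C\{(n^\kappa/N)^\chi+L\eta^\chi\}.$$
We have $1-\gamma-\chi=(1-2\alpha H)/(2-2H)>0$ and $\gamma+\alpha\chi=\alpha/(2-2H)$. Thus (6) gives
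$$\mathcal Y\le CL^{10}\big\{n^{[1-2\alpha H+\kappa(1-2H)]/(2-2H)}+n^{1-\alpha/(2-2H)}\big\}.\tag{7}$$
If $H>1-\alpha$, the second exponent is below $1/2$. The first is below $1/2$ because $\kappa<(2\alpha-1)H/(1-2H)$. This proves (ii) in that case.

If $H\le1-\alpha$, then $\kappa<\gamma\le1-\alpha$, and the second term in (7) dominates. Jensen's inequality gives
$$\sum_j\|y_{j-1}\|^{2H}\le Cn^{1-2H}\mathcal Y^{2H}\le CL^{10}n^{1-\gamma}.$$
Apply Lemma A.1 to $\xi_j(\theta_{j-1})-\xi_j(x_{j-1})$ with $a=L^5n^{(1-\gamma-\kappa)/2}$, and take a union bound over $\mathcal L_n$. Together with Step 1, this yields
$$\mathcal M(\lambda)\le CL^5n^{(1-\gamma+\kappa)/2}+CLn^{(1-\alpha H)/2}=o(\sqrt n).$$
Now (3), with $b=n^\kappa$ and $\kappa<1-\alpha$, completes the proof. ∎

### A.4 Proof of Theorem 3.5

*Step 1: the score.* Let $Z$ consist of independent uniform variables $\nu$ and $\zeta_{k,i}$ on $[-1,1]$, for $k\ge0$ and $i\in\mathbb Z$. With $\psi(x)=(1-|x|)_+$, define
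$$\xi(\theta,Z)=\nu+\sum_{k\ge0}2^{-kH}\sum_{i\in\mathbb Z}\zeta_{k,i}\,\psi(2^k\theta-i).$$
Then $|\xi|\le R_0$ for a constant $R_0$, and
$$|\xi(x,Z)-\xi(x',Z)|\le2\sum_k2^{-kH}(1\wedge2^k|x-x'|)\le C|x-x'|^H .$$
Let $g(\theta)$ be $\theta$ clipped to $[-R_0-1,R_0+1]$, and put $G=g+\xi$. Assumption 3.2 holds. Points at distance at least $2^{1-k}$ use disjoint coefficients at all levels from $k$ onward. At every level, each point gives weight at least $1/2$ to some coefficient.

Keep only the candidates with $\beta_j\le n^{-5}$. There are at least $Mn^{-5}$ of them. Since $v_t=G_t+\beta(v_{t-1}-G_t)$, induction shows that clipping never acts and that
$$\theta_t=(1-\eta_t)\theta_{t-1}-\eta_t\{\xi_t(\theta_{t-1})+O(n^{-5})\}.$$
Consequently,
$$\sum_{t\le n}\theta_t=-\sum_{s\le n}c_s\xi_s(\theta_{s-1})+O(n^{-3}),\qquad c_s=\eta_s\sum_{t=s}^n\prod_{i=s+1}^t(1-\eta_i).\tag{8}$$
Splitting the sum at $t=2s$ shows that $0\le c_s\le C$. For $s\le2n/3$, we have $c_s\ge1-(1-\eta_s)^{n/3}\ge1/2$.

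*Step 2: conditionally independent runs.* Choose $w=2^{-k_*}\in(M^{-5}/2,M^{-5}]$, and call the levels $k\ge k_*$ *fine*. In $\theta_t(\beta_i)-\theta_t(\beta_j)$, the fresh variable $\nu_t$ has a coefficient of absolute value at least $\eta_t/(2M)$. The probability that some two runs come within $2w$ at some time in $[1,n]$ is therefore at most $Cn^2M^3w=o(1)$.

Until that happens, different runs use disjoint fine coefficients at every step $t\ge2$. At a total variation cost of $o(1)$, we may thus give each run its own independent fine coefficients for $t\ge2$. Let $\mathcal E$ denote the remaining, shared randomness. Given $\mathcal E$, the runs are now independent.

Fix $\kappa'\in(\kappa_\star,\kappa\wedge1)$, which is possible because $\kappa_\star<1$. In this section put
$$T=\lceil n^{1-\kappa'}\rceil,\quad \eta=n^{-\alpha},\quad T'=T\wedge\eta^{-1},\quad r=(\eta^2T')^{1/(2-2H)},\quad \ell=\eta^{1/(1-H)}.$$

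*Step 3: separation of two continuations.* Fix a retained $\beta$ and a block of $T$ steps in $(n/3,2n/3]$. From a common state, run two continuations with the same shared randomness and independent fine coefficients. Expectations in this step are conditional on the past at the start of the block.

Count time from that start. Let $y_t$ be the difference of the parameters, $\Delta_t$ the difference of the noises, and $\hat y_t=|y_t|\vee w$. The stepsizes in the block, still written $\eta_t$, are comparable to $\eta$. Then $y_0=0$ and
$$y_t=(1-\eta_t)y_{t-1}-\eta_t\Delta_t+O(n^{-5}),\qquad \mathbb E_{t-1}\Delta_t=0,\qquad |\Delta_t|\le C\hat y_{t-1}^H .$$
Moreover, $\Delta_t$ contains an independent uniform summand of half-width at least $c\hat y_{t-1}^H$. To find it, use the first level $k$ with $2^{1-k}\le|y_{t-1}|$, or level $k_*$ if that comes earlier. Hence $\mathbb E_{t-1}\Delta_t^2\ge c\hat y_{t-1}^{2H}$, and the conditional density of $y_t$ is at most $C/(\eta\hat y_{t-1}^H)$.

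Let $h_t=\mathbb E(\ell/\hat y_t)^{1/2}$. The density bound, the identity $\eta\ell^H=\ell$ and Jensen's inequality give $h_t\le Ch_{t-1}^H$. Since $\log h_0\le Cn^\kappa$, we have $h_t\le C$ for $t\ge CL$. Therefore
$$\mathbb P(|y_t|\ge c\ell)\ge1/2\qquad(CL\le t\le T).\tag{9}$$

For an upper bound, note that
$$\mathbb Ey_t^2\le(1-\eta_t)\mathbb Ey_{t-1}^2+C\eta^2(\mathbb Ey_{t-1}^2)^H+Cn^{-5}.$$
Thus $\mu=\max_{t\le T}\mathbb Ey_t^2$ satisfies $\mu\le CT'(\eta^2\mu^H+n^{-5})$. As $r\ge\ell\ge n^{-2}$, it follows that
$$\mathbb Ey_t^2\le Cr^2\qquad(t\le T).\tag{10}$$

For a lower bound, use $V(y)=(\ell^2+y^2)^{1-H}$. Since $H<1/2$, we have $V''(y)\ge c(\ell^2+y^2)^{-H}$. Also $V((1-\eta_t)y)\ge(1-2\eta_t)V(y)$ and $|\eta_t\Delta_t|\le C(\ell+|y_{t-1}|)$. Taylor's formula gives
$$\mathbb E_{t-1}V(y_t)\ge(1-2\eta_t)V(y_{t-1})+c\eta^2\frac{|y_{t-1}|^{2H}}{(\ell^2+y_{t-1}^2)^H}-Cn^{-5}.$$
By (9), $\mathbb EV(y_t)\ge c\eta^2T'$ for $T/2\le t\le T$. Since $V(y)\le\eta^2+|y|^{2-2H}$ and $T'\to\infty$, we obtain $\mathbb E|y_t|^{2-2H}\ge cr^{2-2H}$. Hölder interpolation with (10), using $2H<2-2H<2$, yields $\mathbb E|y_t|^{2H}\ge cr^{2H}$ for these $t$.

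Let $X$ and $X'$ be the contributions of the two continuations to the sum $-\sum_sc_s\xi_s$ in (8). Orthogonality gives $\mathbb E(X-X')^2\ge cTr^{2H}$. Burkholder's inequality and (10) give $\mathbb E(X-X')^4\le CT^2r^{4H}$. Since $X$ and $X'$ are centered, Hölder's inequality implies
$$\mathbb E\max(X,X')=\tfrac12\mathbb E|X-X'|\ge c\sqrt T\,r^H .\tag{11}$$
Also, $\mathbb E\max(X,X')^2\le CT$.

*Step 4: selection.* Place $J=\lfloor n/(4T)\rfloor$ consecutive blocks in $(n/3,2n/3]$. Construct an auxiliary path by generating two continuations in each block and keeping the one with the larger contribution. Outside the blocks, continue as usual.

By (8) and (11), the sum of this path is at least $cJ\sqrt Tr^H-O(n^{-3})$ plus a centered martingale of variance $O(n)$. Write $J\sqrt Tr^H=\sqrt nD_n$. Then
$$D_n^2\asymp n^{\kappa'}r^{2H}\asymp n^p,\qquad p=\min\Big\{\kappa'-\gamma,\ \frac{\kappa'(1-2H)-(2\alpha-1)H}{1-H}\Big\}>0 .$$
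By Chebyshev's inequality, the auxiliary path satisfies $\sqrt n\,\bar\theta_n\ge n^{p/4}$ with probability $1-o(1)$, uniformly in the retained $\beta$. Two applications of Markov's inequality show that, with probability $1-o(1)$, this event has conditional probability at least $1/2$ given $\mathcal E$ for at least half of the retained candidates.

Given $\mathcal E$, choosing one of two continuations multiplies the probability of any set of block paths by at most two. For each of those candidates, the ordinary run therefore satisfies $\sqrt n\,\bar\theta_n\ge n^{p/4}$ with conditional probability at least $2^{-J-1}$. By conditional independence, the probability that all of them fail is at most
$$\exp(-2^{-J-2}Mn^{-5}).$$
This tends to zero because $J\le n^{\kappa'}$ and $\kappa'<\kappa$. ∎

### A.5 Proof of Proposition 3.6

Constants here may depend on the finitely many momentum values under consideration. Let $\nu$ and $\zeta_i$, $i\in\mathbb Z$, be independent standard normal variables. For measurable $a:\mathbb R\to[0,1]$, define
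$$G(\theta,Z)=\theta+\nu+a(\theta)\zeta_{\lfloor\theta^{-3}\rfloor},$$
with the last term zero at $\theta=0$.

Theorem C.5 of the source applies to scalar momentum when $g(\theta)=\theta$ and the noise variance is bounded. It gives $\sup_t\mathbb Ev_t^2<\infty$, $\mathbb E\theta_t^2=O(\eta_t)$ and $\theta_t\to0$ almost surely. These are the source's trajectory conditions, since the nonlinear remainder vanishes. With (1) and Abel summation, they also give
$$\sum_{t\le n}\theta_t=-\sum_{t\le n}\xi_t(\theta_{t-1})+o_p(\sqrt n).$$

First suppose that $a=a_0>0$ on a punctured neighborhood of zero. For $i\ne j$, the variable $\nu_t$ gives $\theta_t(\beta_i)-\theta_t(\beta_j)$ a density bounded by $C/\eta_t$. If these two iterates have the same index $\lfloor\theta^{-3}\rfloor$, the mean value theorem bounds their distance by the larger of their fourth powers. That quantity is $O_p(\eta_t^2)$, so the probability of a shared index tends to zero. For each fixed $J$, the martingale central limit theorem now gives
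$$\big(\sqrt n\,\bar\theta_n(\beta_j)\big)_{j\le J}\xrightarrow{d}(\mathcal N_0+a_0\mathcal N_j)_{j\le J},\tag{12}$$
where the $\mathcal N_j$ are independent standard normal variables.

We construct the final function as $a=1/k$ on $\rho_{k+1}<|\theta|\le\rho_k$, starting from $\rho_1=\infty$. At stage $k$, provisionally set $a=1/k$ on all of $0<|\theta|\le\rho_k$. By (12), we can choose $J_k$ and then $n_k>n_{k-1}$ such that $M_{n_k}\ge J_k$ and
$$\mathbb P\Big\{\max_{j\le J_k}\sqrt{n_k}\,\bar\theta_{n_k}(\beta_j)>k\Big\}\ge1-1/k .$$
The iterates are almost surely nonzero. Choose a positive $\rho_{k+1}<\rho_k\wedge k^{-1}$ so small that, with probability at least $1-1/k$, none of these runs enters $[-\rho_{k+1},\rho_{k+1}]$ by time $n_k$.

Later stages alter $a$ only inside that interval. The displayed probability is therefore at least $1-2/k$ in the final model. Finally, $\mathbb E|\xi_1(\theta)-\xi_1(0)|^2=a(\theta)^2\to0$ as $\theta\to0$, so quadratic-mean continuity holds. ∎
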